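# Uncapacitated Economic Lot Sizing Without Recursive Array Searching

Claude

*Autonomous unpublished manuscript*

*Aggarwal and Park (1993) solved the uncapacitated $n$-period lot size problem with fixed-plus-linear production costs and linear inventory and backlogging costs in $O(n\lg n)$ time, and in $O(n)$ time when unit costs give no motive for producing early or late. They also obtained $O(n^2)$ bounds for backlogging with arbitrary concave costs and for a periodic problem with a constant unit production cost and nondecreasing concave inventory and backlogging costs. We give a short, self-contained proof of these bounds. Its main tool is a three-step rule for maintaining one list of candidates, which finds the column minima of a Monge array on-line, in linear time, and without recursion.*

A producer faces known demands in each of $n$ periods and must decide when, and how much, to produce. Wagner and Whitin (1958) solved this problem by dynamic programming in quadratic time, and Zangwill (1966, 1969) extended their method to allow late delivery. Aggarwal and Park (1993) accelerated these dynamic programs by locating Monge arrays inside them. Their proofs call on the recursive array-searching algorithm of Aggarwal et al. (1987), now known as SMAWK, and on an on-line algorithm of Eppstein (1990) that is built on top of it.

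For fixed-plus-linear costs there is also a geometric route, due to Federgruen and Tzur (1991, 1993), Wagelmans, van Hoesel and Kolen (1992), and van Hoesel, Wagelmans and Moerman (1994). It is more elementary, but it depends on computing the point where two lines cross, and it does not give the bounds for concave costs. Later work on concave costs has continued to rely on array searching (Hwang and van den Heuvel 2012, Papadopoulos 2026).

We show that a list of candidates is enough even when crossing points cannot be computed. Locating each crossing by binary search would cost a factor of $\lg n$. We avoid this cost by looking at most $2^k$ periods ahead the $k$th time a candidate is examined. This one rule yields all the $O(n)$ and $O(n^2)$ bounds. The $O(n\lg n)$ bounds come from a fixed binary tree due to Li (2026). Both tools are proved here in full, and no outside result is used.

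The simplification concerns these bounds taken together. For the two $O(n)$ bounds alone, the geometric method has a shorter running-time analysis than ours. The gain is that the list now does the work of SMAWK and its on-line extension as well.

Section 1 gives the models and results, and Section 2 proves three lemmas. Sections 3–5 apply them to the basic, backlogging, and periodic problems. Section 6 compares the proof with earlier ones.

## 1. DEFINITIONS AND RESULTS

### 1.1. The Basic Model

Period $t$ has demand $d_t\ge0$, and $D_t=d_1+\dots+d_t$, with $D_0=0$. A *schedule* produces $x_t\ge0$ units in period $t$ and ends that period with stock

$$y_t=y_{t-1}+x_t-d_t .$$

We require $y_0=y_n=0$ and $y_t\ge0$, and we minimize $\sum_t\{c_t(x_t)+h_t(y_t)\}$. (Our $h_t$ is Aggarwal and Park's $h_{t+1}$.)

Throughout the paper, cost functions are concave on $[0,\infty)$ and, after subtracting constants, vanish at $0$. An arithmetic operation, a comparison, or an evaluation of a cost function takes constant time.

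Costs are *nearly linear* if $c_t(x)=f_t+p_tx$ for $x>0$, where $f_t\ge0$, and $h_t(y)=\eta_ty$. The coefficients $p_t$ and $\eta_t$ may have either sign. There is no motive for producing early when

$$p_{t+1}\le p_t+\eta_t\qquad(1\le t<n).\tag{1}$$

### 1.2. The Backlogging Model

Here $y_t$ may be negative, in which case it costs $g_t(-y_t)$. Nearly linear costs also have $g_t(z)=\gamma_tz$, with $\gamma_t$ of either sign. There is no motive for producing late when

$$p_t\le p_{t+1}+\gamma_t\qquad(1\le t<n).\tag{2}$$

### 1.3. A Periodic Model

In the model of Erickson, Monma and Veinott (1987), the data and the schedule repeat every $n$ periods. This is the backlogging model with $y_0=y_n=0$ relaxed to $y_0=y_n$.

Table I lists what we prove. It covers all of Aggarwal and Park's time bounds except their Theorem 8, a pseudopolynomial application to the infinite-horizon model of Graves and Orlin (1985), which we do not treat.

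**Table I.** Time to Find an Optimal Schedule

| Problem and Cost Structure | Time | Aggarwal and Park | This Paper |
|---|---|---|---|
| Basic, nearly linear, with (1) | $O(n)$ | Theorem 2 | Theorem 1 |
| Basic, nearly linear | $O(n\lg n)$ | Theorem 3 | Theorem 1 |
| Backlogging, nearly linear, with (1) and (2) | $O(n)$ | Theorem 4 | Theorem 2 |
| Backlogging, nearly linear | $O(n\lg n)$ | Theorem 5 | Theorem 2 |
| Backlogging, concave | $O(n^2)$ | Theorem 6 | Theorem 3 |
| Periodic, $c_t(x)=f_t+px$ for $x>0$, with $g_t,h_t$ concave and nondecreasing | $O(n^2)$ | Theorem 7 | Theorem 4 |

## 2. MAIN TECHNIQUES USED

### 2.1. Blocks and Dynamic Programming

This subsection is classical and follows Zangwill (1966, 1969). For $i<k\le j$, a *block* $(i,k,j)$ consists of the periods $i+1,\dots,j$, with $y_i=y_j=0$ and all their demand $D_j-D_i$ produced in period $k$.

**Lemma 1.** *Any basic or backlogging schedule can be replaced, at no greater cost, by a sequence of blocks, each of which either has positive production or is a single period of zero demand. In the basic model, every block has $k=i+1$.*

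**Proof.** Suppose that $x_k,x_l>0$ for some $k<l$ and that $y_k,\dots,y_{l-1}$ are all nonzero. Add $\varepsilon$ to $x_k,y_k,\dots,y_{l-1}$ and subtract it from $x_l$. The values of $\varepsilon$ for which no variable crosses zero form a bounded closed interval containing $0$. The cost is concave on this interval, so one endpoint costs no more than $\varepsilon=0$. At that endpoint an additional variable vanishes.

Repeat until no such pair remains, and cut the schedule wherever the stock is zero. Each piece produces at most once. If a piece does not produce, its stock is nonincreasing from $0$ to $0$, so it is a single period of zero demand. If it produces in a period $k>i+1$, then $y_{i+1}<0$, which the basic model forbids. ∎

The backlogging and inventory costs of block $(i,k,j)$ are

$$G(i,k)=\sum_{i<u<k}g_u(D_u-D_i),\qquad H(k,j)=\sum_{k\le u<j}h_u(D_j-D_u).$$

Let $E_j$ be the least cost of periods $1,\dots,j$ with $y_j=0$. Then $E_0=0$, and Lemma 1 gives

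$$E_j=\min_{0\le i<k\le j}\{E_i+G(i,k)+c_k(D_j-D_i)+H(k,j)\},\tag{3}$$

with $i=k-1$ in the basic model. An optimal schedule is recovered from the minimizing indices in $O(n)$ time.

When $c_k(x)=f_k+p_kx$ for $x>0$, the minimization splits in two:

$$F_k=f_k+\min_{0\le i<k}S[i,k],\qquad S[i,k]=E_i+G(i,k)+p_k(D_k-D_i),\tag{4}$$

$$E_j=\min_{1\le k\le j}T[k,j],\qquad T[k,j]=F_k+p_k(D_j-D_k)+H(k,j).\tag{5}$$

If $d_j=0$, we admit $E_{j-1}$ as one more candidate in (5). These formulas overcharge a block that produces nothing by $f_k\ge0$. By Lemma 1, the only such block we need is a single period of zero demand, and the extra candidate prices it correctly.

### 2.2. Searching With One List

Consider an array $M$ whose $n$ columns are processed from left to right. Its $m$ rows arrive one after another, any number of them before each column and at least one before the first. Once a row has arrived, any of its entries in the current or a later column can be computed in constant time.

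Row $b$ *beats* row $a$ in column $t$ if $M[b,t]<M[a,t]$. We call $M$ *ordered* if a row that beats an earlier row in some column also does so in every later column. This form of total monotonicity follows from the Monge condition, which says that $M[b,t]-M[a,t]$ is nonincreasing in $t$ whenever $a$ is earlier than $b$. The *winner* of a column is the earliest row attaining its minimum, among the rows that have arrived by then.

**Lemma 2.** *In an ordered array, the winner of each column can be reported before any further row arrives, in $O(m+n)$ total time.*

**Proof.** By convention, every row beats all earlier rows in the columns beyond $n$. We keep a linked list of rows in order of arrival and call its first row the *head*. Each row has a *level* and a *due* column. To *review* row $b$ when the current column is $j$, do the following.

> 1. Increase $\operatorname{level}(b)$ by one.
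> 2. While $b$ has an immediate predecessor $a$ and beats it in column $s=\max\{j,\operatorname{due}(a)\}$, delete $a$.
> 3. If a predecessor $a$ remains, with $s$ as in step 2, set $\operatorname{due}(b)$ to the first $t>s$ such that $b$ beats $a$ in column $t$ or $2^{\operatorname{level}(b)}$ divides $t$.

To process column $j$, append each new row with level $0$ and due column $j$, and review it at once. Then review, in any order, the rows behind the head that are due at $j$, and report the head. Rows are filed in buckets by due column, and deleted rows are skipped. Step 3 chooses among at most $2^{\operatorname{level}(b)}$ columns, so a binary search performs it with at most $\operatorname{level}(b)$ comparisons.

*Correctness.* Let $w$ be the winner of column $t$, and consider the run up to the end of that column. Step 3 never sets $\operatorname{due}(w)>t$, for then $w$ would fail to beat an earlier row in column $\operatorname{due}(w)-1\ge t$, and hence in column $t$. Step 2 therefore never deletes $w$, for then a later row would beat $w$ in a column $s\le t$, and hence in column $t$. Once column $t$ has been processed, every row behind the head is due after $t$. So $w$ is the head.

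*An invariant.* Between reviews, the following holds.

> $(*)$ Behind the head, levels are nonincreasing along the list, and rows of equal level have strictly increasing due columns.

Appending a row of level $0$ preserves $(*)$, since all other rows have been reviewed. A row $b$ about to be reviewed is due at $j$, and no row behind the head is due sooner. By $(*)$, every row between the head and $b$ therefore has a strictly greater level than $b$. Thus step 1 keeps the levels in order and makes $b$ the last row of its new level. Unless $b$ becomes the head, step 3 makes it due after its predecessor. This restores $(*)$.

*Running time.* Classify each review by the level $k$ that its row $b$ had beforehand and by the current column $j$.

a. *$k=0$.* There are $m$ such reviews, each making at most one comparison in step 3.

b. *$k\ge1$ and $2^k$ divides $j$.* By $(*)$, at most one row of level $k$ is due at $j$ when column $j$ begins. So there are at most $\sum_{k\ge1}n/2^k=n$ such reviews. They make at most $\sum_{k\ge1}(k+1)n/2^k=3n$ comparisons in step 3.

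c. *$k\ge1$ and $2^k$ does not divide $j$.* Then $b$ is due because it beats its predecessor $a$ in column $j$. That predecessor is still present, since only $b$ could have deleted it, and step 2 now deletes it. So there are at most $m$ such reviews. If $a$ was the head, step 3 does nothing. Otherwise step 3 makes at most $k+1\le\operatorname{level}(a)$ comparisons, which we charge to $a$.

There are at most $2m+n$ reviews in all. Their number equals the sum of the final levels of the rows, so the charges in (c) also total at most $2m+n$. Each comparison in step 2 either deletes a row or ends that step. The procedure thus makes at most $6m+5n$ comparisons and takes $O(m+n)$ time. ∎

### 2.3. Lines in Arbitrary Order

The next lemma is the Li Chao tree, introduced in lectures in 2012 and documented in Li (2026).

**Lemma 3.** *Given numbers $z_1,\dots,z_n$ and $O(n\lg n)$ preprocessing time, we can maintain a set of lines so that inserting a line, or finding a lowest line at a given $z_t$, takes $O(\lg n)$ time.*

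**Proof.** Sort the $z_t$ into a fixed binary search tree of depth $O(\lg n)$, with room for one line at each node. Carry each new line down from the root. At an empty node, store it and stop. At an occupied node $z$, keep whichever of the two lines is lower at $z$. Carry the other line to the right child if its slope is smaller than that of the kept line, and to the left child otherwise. Discard it if that child does not exist.

The carried line is no lower than the kept line at $z$ or anywhere on the side not taken. By induction, a lowest line at each $z_t$ is always stored on the path from the root to $z_t$. A query scans that path. ∎

## 3. THE BASIC PROBLEM

Assume nearly linear costs. Since $i=k-1$, equation (4) reads $F_k=f_k+E_{k-1}+p_kd_k$. Compute the sums $A_t=\sum_{1\le u<t}\eta_u$ and $A'_t=\sum_{1\le u<t}\eta_uD_u$ in $O(n)$ time. Then

$$T[k,j]=\bigl[F_k-p_kD_k+A'_k\bigr]+(p_k-A_k)D_j+\bigl[A_jD_j-A'_j\bigr].\tag{6}$$

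Row $k$ becomes available just before column $k$, and each entry takes constant time. The last bracket is the same throughout a column. Apart from it, row $k$ is a line of slope $p_k-A_k$ evaluated at $D_j$, so Lemma 3 applies.

Condition (1) says exactly that these slopes are nonincreasing. Since the $D_j$ are nondecreasing, $T$ is then ordered and Lemma 2 applies. We have proved the following.

**Theorem 1.** *The basic problem with nearly linear costs can be solved in $O(n\lg n)$ time, and in $O(n)$ time if (1) holds.*

## 4. THE BACKLOGGING PROBLEM

### 4.1. Nearly Linear Costs

Equation (6) still holds. With $B_t=\sum_{1\le u<t}\gamma_u$ and $B'_t=\sum_{1\le u<t}\gamma_uD_u$, we also have

$$S[i,k]=\bigl[E_i+B_iD_i-B'_i\bigr]-D_i(p_k+B_k)+\bigl[p_kD_k+B'_k\bigr].$$

Apart from the last bracket, row $i$ is a line of slope $-D_i$ evaluated at the point $p_k+B_k$, which is known in advance. The slopes are nonincreasing. Condition (2) says exactly that the points are nondecreasing, and in that case $S$ is ordered.

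Search the two arrays side by side. For $t=1,\dots,n$, add row $t-1$ to $S$ and obtain $F_t$ from column $t$. Then add row $t$ to $T$ and obtain $E_t$ from column $t$. Each row depends only on values already computed. We use two trees in general, and two lists when both arrays are ordered.

**Theorem 2.** *The backlogging problem with nearly linear costs can be solved in $O(n\lg n)$ time, and in $O(n)$ time if (1) and (2) hold.*

### 4.2. Concave Costs

Tabulate $G$ and $H$ in $O(n^2)$ time, using $G(i,i+1)=H(j,j)=0$ and

$$G(i,k+1)=G(i,k)+g_k(D_k-D_i),\qquad H(k,j)=H(k+1,j)+h_k(D_j-D_k).\tag{7}$$

For fixed $k$, let $M_k[i,j]$ be the expression in braces in (3). Its columns are $j=k,\dots,n$. Let all its rows arrive at the start, in the order $i=k-1,\dots,0$. For $i<i'<k$, the difference $M_k[i,j]-M_k[i',j]$ depends on $j$ only through

$$c_k(x+\delta)-c_k(x),\qquad\text{where }x=D_j-D_{i'}\ge0\text{ and }\delta=D_{i'}-D_i\ge0 .$$

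By concavity this is nonincreasing in $x$, so $M_k$ is ordered.

For $k=1,\dots,n$, find the column minima of $M_k$ by Lemma 2. This needs only $E_0,\dots,E_{k-1}$. Then $E_k$ is the least of the minima found in column $k$ of $M_1,\dots,M_k$. Each value of $k$ takes $O(n)$ time.

**Theorem 3.** *The backlogging problem with arbitrary concave $c_t$, $g_t$, and $h_t$ can be solved in $O(n^2)$ time.*

## 5. A PERIODIC PROBLEM

Assume that $c_t(x)=f_t+px$ for $x>0$ and that the $g_t$ and $h_t$ are nondecreasing. If no stock $y_t$ is zero, add a common $\varepsilon$ to all of them. When they have one sign, moving them toward zero until one vanishes does not increase the cost. When both signs occur, the endpoint argument of Lemma 1 makes one vanish at no greater cost. It therefore suffices to solve the $n$ backlogging problems on periods $r+1,\dots,r+n$, for $0\le r<n$, and take the best.

Tabulate $G$ and $H$ once over $2n$ periods by (7). They involve only differences of the $D_t$, so the tables serve all $n$ problems and give each entry of $S$ and $T$ in constant time. Both arrays are ordered:

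- For $i<i'<k$, increasing $k$ by one changes $S[i',k]-S[i,k]$ by $g_k(D_k-D_{i'})-g_k(D_k-D_i)\le0$.
- For $k<k'\le j$, the difference $T[k',j]-T[k,j]$ is a constant minus $\sum_{k\le u<k'}h_u(D_j-D_u)$, so it is nonincreasing in $j$.

The two lists of subsection 4.1 now solve each problem in $O(n)$ time.

**Theorem 4.** *The periodic problem can be solved in $O(n^2)$ time if $c_t(x)=f_t+px$ for $x>0$, with $f_t\ge0$, and the $g_t$ and $h_t$ are concave and nondecreasing.*

## 6. SOME FINAL REMARKS

The shortest earlier route to Table I that we know of needs SMAWK, with its reduction, recursion, and interpolation steps, and for the periodic bound it needs an on-line algorithm as well. Wilber (1988), Eppstein (1990), and Galil and Park (1990) obtain such algorithms by scheduling calls to SMAWK. Larmore and Schieber (1991) make the recursion itself on-line. Lemma 2 replaces both layers. It also makes a separate convex hull argument for the linear-time bounds unnecessary.

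The ingredients of Lemma 2 have clear ancestors. The list and its deletion test come from the $O(n\lg n)$ algorithms of Hirschberg and Larmore (1987) and Galil and Giancarlo (1989), which are the closest earlier procedures. They run in linear time when crossings can be handled in constant time, as in the geometric lot size algorithms. Recording only a bound on a crossing, and thinning the columns by powers of two, are ideas from SMAWK. Doubling a search range goes back at least to Bentley and Yao (1976). What we believe to be new is the stopping rule in step 3, together with the invariant $(*)$ and the count that follows from it. We claim no novelty for Lemmas 1 and 3, or for the arrays in Sections 3–5, which are essentially those of Aggarwal and Park.

We end with two questions about the list.

1. How far can the bound of $6m+5n$ comparisons be lowered without lengthening the procedure?
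2. Can the rule be adapted to rows that enter in the middle of the list, so that it replaces Lemma 3 as well?
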